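# APPROXIMATE ANTI-BLOCKING PAIRS FAR FROM EVERY EXACT (0,1) PAIR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fulkerson characterized anti-blocking pairs by a max-max inequality, and proved that both covering programs of a (0,1) pair have integer optima. We ask whether two (0,1)-matrices that meet his conditions up to a constant factor must define a polyhedron close to that of an exact (0,1) pair, that is, close to the stable set polytope of a perfect graph. Closeness is measured by a dilation factor.

For each fixed odd $r\ge3$ we construct (0,1)-matrices with $n$ columns for which the max-max inequality and both integer min-max equalities hold within the factor $r$, although the nearest exact pair is at distance $n^{1/2-1/(2r)+o(1)}$. No (0,1)-matrix without zero columns is at distance more than $\sqrt{2n}$. Thus the exponent $1/2$, which is approached as $r$ grows, is best possible.

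The distance remains unbounded when the max-max inequality holds within $1+\varepsilon$. For fixed $0<\varepsilon\le1$ it can be at least of order $\varepsilon\log n/(\log\log n)^2$.

## 1. INTRODUCTION

Fulkerson's theory of anti-blocking polyhedra [4] is strongest when both matrices of a pair have entries 0 and 1. This paper examines whether that part of the theory can be made to cover pairs that are only approximately anti-blocking.

All matrices called $A,B,A',B'$ below are (0,1)-matrices with $n$ columns, none of them zero. We identify a row with the set of columns in which it has a 1, and write
$$\mathcal B(A)=\{x\in R^n_+ : Ax\le1\}.$$
Let $a$ range over the rows of $A$ and $b$ over those of $B$. Call $A,B$ a *$c$-pair* if
$$a\cdot b\le1\quad\text{for all }a,b, \tag{1.1}$$
$$c\,(\max_a a\cdot \ell)(\max_b b\cdot w)\ge \ell\cdot w\quad\text{for all }\ell,w\in R^n_+ . \tag{1.2}$$
Call it a *strong $c$-pair* if (1.1) holds and, for each nonnegative integer vector $w$, there are nonnegative integer vectors $y,z$ with
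$$yA\ge w,\quad 1\cdot y\le c\max_b b\cdot w,\qquad zB\ge w,\quad 1\cdot z\le c\max_a a\cdot w. \tag{1.3}$$
Multiplying $yA\ge w$ by $\ell$ shows that a strong $c$-pair is a $c$-pair. We call a 1-pair *exact*. In these terms, two results of [4] read as follows.

* The exact pairs are precisely the anti-blocking pairs of (0,1)-matrices [4, Theorem 3.2].
* Every exact pair is a strong 1-pair [4, Theorem 4.1]. We refer to this as the *pluperfect theorem*.

By the work of Lovász [9] and Chvátal [2], the polyhedra of exact pairs are the stable set polytopes of perfect graphs.

One would like to treat a $c$-pair by passing to a nearby exact pair and applying the pluperfect theorem there. Define $\operatorname{dist}(A)$ to be the least product $\lambda\mu$ for which some exact pair $A',B'$ satisfies
$$\mathcal B(A)\subseteq\lambda\,\mathcal B(A'),\qquad \mathcal B(A')\subseteq\mu\,\mathcal B(A). \tag{1.4}$$
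The rows of $A'$ need bear no relation to those of $A$. In graph terms, edges may be both added and deleted. The question is whether $\operatorname{dist}(A)$ is bounded by a function of $c$.

It is not, and a constant $c$ gives almost no information. The bound $\operatorname{dist}(A)\le\sqrt{2n}$ needs no hypothesis at all (Theorem 2.2). For fixed odd $r\geq3$ there are strong $r$-pairs with $\operatorname{dist}(A)=n^{1/2-1/(2r)+o(1)}$ (Theorem 4.1). For these pairs no perfect graph gives a better approximation than the unit cube does, apart from a factor $n^{o(1)}$. The distance is also unbounded on $c$-pairs for every $c>1$ (Theorem 5.1).

When $A$ and $B$ list the cliques and stable sets of a graph, the least $c$ in (1.2) is the imperfection ratio of Gerke and McDiarmid [5]. The closest earlier comparison is that of Koster and Wagler [8], between this ratio and the number of vertices that must be deleted to leave a perfect graph. That number can be large while the distance is small: disjoint pentagons have distance at most 2. Exact pairs have also appeared as the isometric dual pairs of combinatorial Banach spaces [1], where (1.2) and (1.4) express equivalence of norms. We know of no published example with bounded $c$ and unbounded distance.

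The main task is to find an odd hole in an arbitrary graph that approximates our example. Scott, Seymour and Spirkl [11] find holes of prescribed length in sparse graphs in which any two large disjoint sets are joined by an edge. We lack that hypothesis, and use a signed form of Janzer's method of counting closed walks [6] (Theorem 3.1). We also use the counting procedure of Kleitman and Winston [7], and a regularization in the manner of Erdős and Simonovits [3].

## 2. DISTANCE TO AN EXACT PAIR

An *odd hole* is an induced cycle of odd length at least five. The following lemma contains everything we shall need about exact pairs.

**LEMMA 2.1.** *Let $A',B'$ be an exact pair satisfying (1.4). Let $H$ be the graph in which two columns are adjacent if they lie in a common row of $A'$. Then:*

*(P1) each row of $A$ can be partitioned into at most $\mu$ cliques of $H$;*

*(P2) a set that meets every row of $A$ in at most $k$ columns can be partitioned into at most $\lambda k$ stable sets of $H$;*

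*(P3) $H$ has no odd hole.*

*Proof.* The rows $a'$ of $A'$ are cliques, and the rows $b'$ of $B'$ are stable by (1.1). By the pluperfect theorem, any set $W$ is covered by $\max|b'\cap W|$ cliques, and also by $\max|a'\cap W|$ stable sets.

Each $b'$ lies in $\mathcal B(A')\subseteq\mu\mathcal B(A)$, so it meets a row of $A$ in at most $\mu$ columns. This gives (P1). The incidence vector of a set $W$ as in (P2) lies in $k\mathcal B(A)\subseteq\lambda k\mathcal B(A')$. Hence $|a'\cap W|\le\lambda k$, which gives (P2). An odd hole would meet each $a'$ in at most two vertices, and so would be covered by two stable sets. This is impossible. ∎

Note that (P1) and (P2) force $\lambda,\mu\ge1$. The next bound comes from the familiar greedy covering argument.

**THEOREM 2.2.** *Every (0,1)-matrix $A$ with $n$ columns, none of them zero, has $\operatorname{dist}(A)\le\sqrt{2n}$.*

*Proof.* Repeatedly select a row containing the largest number of uncovered columns, and make those columns a new class. Let the rows of $A'$ be the classes, and let the rows of $B'$ be the sets with one column from each class. Conditions (1.1) and (1.2) hold with $c=1$, and $\mathcal B(A)\subseteq\mathcal B(A')$.

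Suppose a row of $A$ meets $k$ classes. When the $j$-th last of these was formed, the row still had at least $j$ uncovered columns, so that class has size at least $j$. Hence $k(k+1)/2\le n$, and $\mathcal B(A')\subseteq\sqrt{2n}\,\mathcal B(A)$. ∎

## 3. A CRITERION FOR ODD HOLES

For a vertex $v$ of a graph $H$, let $\Gamma(v)$ consist of $v$ and its neighbors. A *fork* is a sextuple $(x,y,z,x',y',z')$ of distinct vertices inducing exactly the five edges of Fig. 1. Its *ends* are $x',y',z'$.

```
x'    y'    z'
|     |     |
x --- y --- z        Fig. 1
```

Suppose we are given a nonempty family of forks $F$ with positive weights $\varphi(F)$, and a family $\mathcal Q$ of disjoint cliques. Assume that every end lies in a member of $\mathcal Q$ and that every member contains an end. The three ends of a fork then lie in three different members. Let $d(Q)$ be the total weight of the forks with an end in $Q$.

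A *step* from $Q$ is made as follows. Choose a fork $F$ with an end in $Q$, with probability $\varphi(F)/d(Q)$. Choose one of its other two ends, each with probability $1/2$. Follow the path of $F$ from the end in $Q$ to the chosen end. The step arrives at the member of $\mathcal Q$ containing that end.

Two consecutive steps produce a list of at most ten vertices, possibly with repetitions. They *touch* $v$ if the first entry of the list equals $v$, or if some other entry lies in $\Gamma(v)$.

**THEOREM 3.1.** *Let $n$ be sufficiently large, and let $H$ have at most $n$ vertices. Suppose that, for every $Q\in\mathcal Q$ and every vertex $v$, two steps from $Q$ touch $v$ with probability at most $\eta=(\ln n)^{-4}$. Then $H$ has an odd hole.*

We first show that many closed walks have an odd number of vertices. We then show that few have repeated vertices or chords, by a weighted version of the argument for [6, Lemma 2.5].

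*Proof.* Let $P$ be the transition matrix on $\mathcal Q$. For a sequence $\gamma$ of steps, let $p(\gamma)$ be the product of their probabilities. If $\gamma$ leads from $Q$ to $R$, its reversal satisfies $d(Q)p(\gamma)=d(R)p(\gamma^{-1})$. Hence the matrix
$$S(Q,R)=\sqrt{d(Q)/d(R)}\;P(Q,R)$$
is symmetric. Define $S'$ in the same way, but count a step negatively when its path has five vertices rather than four.

Let $f(Q)=\sqrt{d(Q)}\,g(Q)$, where $g$ is any real function on $\mathcal Q$. For a given fork, let $g_1,g_2,g_3$ be the values of $g$ on the cliques containing $x',y',z'$. Then
$$
\begin{aligned}
f\cdot f&=\textstyle\sum_F\varphi(F)(g_1^2+g_2^2+g_3^2),\\
f\cdot Sf&=\textstyle\sum_F\varphi(F)(g_1g_2+g_2g_3+g_1g_3),\\
f\cdot S'f&=\textstyle\sum_F\varphi(F)(g_1g_2+g_2g_3-g_1g_3).
\end{aligned}
$$
Since $(g_1\pm g_2+g_3)^2\ge0$, the eigenvalues of $S$ are at least $-1/2$ and those of $S'$ are at most $1/2$. The largest eigenvalue of $S$ is 1.

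Put $k=\lceil\log_2n\rceil$, $m=2k+1$ and $Z=\operatorname{tr}S^m$. Thus $Z$ is the total $p$-weight of the closed walks with $m$ steps. Eigenvalues in $[-1/2,1/2]$ contribute $o(1)$ to the trace of any power of $S$ with exponent at least $2k-2$. Therefore $Z\ge1-o(1)$ and
$$\operatorname{tr}S^{2k}\le\operatorname{tr}S^{2k-2}\le8Z+o(1)\le9Z. \tag{3.1}$$
As $m$ is odd, $\operatorname{tr}S'^m\le n2^{-m}=o(1)$. The closed walks whose vertex lists have odd length consequently have weight
$$\tfrac12(Z-\operatorname{tr}S'^m)\ge Z/3. \tag{3.2}$$

Call a closed walk $e_1\cdots e_m$ *bad* if $\alpha=e_1e_2$ touches a vertex of $\beta=e_{k+2}\cdots e_m$. Say that $\alpha$ leads from $Q$ to $Q'$, and $\beta$ from $R$ to $Q$. Let $J(\alpha,\beta)$ be the indicator of badness. The weight of the bad walks is
$$
\begin{aligned}
&\sum_{Q,R,\alpha,\beta}J\,p(\alpha)p(\beta)P^{k-1}(Q',R)\\
&\qquad=\sum_{Q,R,\alpha,\beta}\frac{p(\alpha)p(\beta)}{P^k(R,Q)}\Big[J\,S^k(R,Q)\Big]\Big[\sqrt{\tfrac{d(Q)}{d(Q')}}\,S^{k-1}(Q',R)\Big],
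\end{aligned}
$$
where only pairs with $P^k(R,Q)>0$ occur.

Apply the Cauchy–Schwarz inequality to the two brackets. Each $\beta$ has at most $5k$ vertices, so $\sum_\alpha Jp(\alpha)\le5k\eta$. The weighted sum of squares of the first bracket is therefore at most $5k\eta\operatorname{tr}S^{2k}$. That of the second is at most
$$\sum_{Q,Q',R}P^2(Q,Q')\frac{d(Q)}{d(Q')}S^{k-1}(Q',R)^2=\operatorname{tr}S^{2k-2}.$$
By (3.1), the bad walks have weight at most $9Z\sqrt{5k\eta}$.

Rotation and reversal preserve the weight of a closed walk, and $18m\sqrt{5k\eta}=o(1)$. By (3.2), some closed walk $e_1\cdots e_m$ has a vertex list of odd length, and is such that no rotation of it or of its reversal is bad.

We check that this list is an induced cycle. Each step is an induced path. The last vertex of $e_{i-1}$ and the first vertex of $e_i$ lie in one clique. They are distinct because the rotation starting at $e_i$ is not bad, so they are adjacent.

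Now take any other two entries $u$ of $e_i$ and $v$ of $e_j$, with $i\ne j$. We may assume $j\in\{i-k,\dots,i-1\}$ modulo $m$. Then $u\notin\Gamma(v)$, for one of the following reasons.

* If $u$ is not the first entry of $e_i$, use the rotation starting at $e_i$.
* If $u$ is the first entry and $j\ne i-1$, use the rotation starting at $e_{i-1}$.
* In the remaining case $j=i-1$ and $v$ is not the last entry of $e_j$. Use the reversed walk starting at $e_j^{-1}$.

The list is therefore an odd hole. ∎

## 4. STRONG PAIRS AT POLYNOMIAL DISTANCE

**THEOREM 4.1.** *Fix an odd integer $r\ge3$. For all sufficiently large $n$ there is a strong $r$-pair $A,B$ with $n$ columns and*
$$\operatorname{dist}(A)=n^{\frac12-\frac1{2r}+o(1)}.$$

The polyhedron $\mathcal B(A)$ will be the fractional matching polytope of a random $r$-partite hypergraph. The same construction with two parts gives an exact pair, as in [4, Example 1]. With three parts the distance is already $n^{1/3+o(1)}$.

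Write $r=2t-1$, $N=\lceil n^{t/r}\rceil$ and $D=n/N$. Then
$$D=(1+o(1))\,n^{\frac12-\frac1{2r}},\qquad nD^{t-1}\le N^t,\qquad n/D^2\ge n^{1/r}. \tag{4.1}$$
We use the usual Chernoff bounds. In particular, a binomial variable with mean at most $\nu$ is at least $s\ge\nu$ with probability at most $(e\nu/s)^s$.

**LEMMA 4.2.** *For large $n$, a set $V$ of $n$ points has $r$ partitions, called directions, each into at most $N$ classes, called lines, such that:*

*(a) each line has at most $2D$ points;*

*(b) for any $m\le D$ lines, at most $m\ln n$ points lie on $t$ or more of them.*

*Proof.* In each direction assign each point to one of $N$ lines, uniformly and independently. Then (a) fails with probability at most $rNe^{-D/3}$.

Fix $m$ lines, where $1\le m\le D$. By (4.1), the expected number of points on $t$ or more of them is at most $2^rn(m/N)^t\le2^rm$. So (b) fails for these lines with probability at most $(e2^r/\ln n)^{m\ln n}\le n^{-2m}$. There are at most $n^m$ choices of the lines, and the total probability of failure is $o(1)$. ∎

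Let the rows of $A$ be the lines. Let the rows of $B$ be all sets that meet every line at most once. The main work is in the following lemma.

**LEMMA 4.3.** *Fix $0<\delta<1$, and let $n$ be sufficiently large. Let $V'\subseteq V$ have at least $n/(1+\log_2n)$ points. Let $H$ be a graph on $V'$ that satisfies (P1) and (P2) for the lines restricted to $V'$. If $\lambda\mu\le Dn^{-\delta}$, then $H$ has an odd hole.*

*Proof.* Write $f\lesssim g$, or $g\gtrsim f$, if $f\le e^{C\sqrt{\ln n}}g$ for a constant $C$ depending only on $r$ and $\delta$. Such factors are eventually smaller than every fixed positive power of $n$. Put
$$h=n^{\delta/4},\qquad\sigma=n^{\delta/2}.$$

A line is *heavy* for a set $X$ if it contains more than $h$ points of $X$, and *light* otherwise. Let $X^*$ consist of the points of $X$ that lie on at least $t$ lines heavy for $X$. At most $r|X|/h$ lines are heavy, so Lemma 4.2(b) gives
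$$|X^*|\le n^{-\delta/5}|X|\qquad\text{whenever }|X|\le Dh/r. \tag{4.2}$$

*Step 1. A sparse subset.* We show that some set $U_0$ with $|U_0|\gtrsim n/\lambda$ induces a subgraph of maximum degree $\lesssim D$. Put
$$k=\Big\lfloor\frac{|V'|}{2D\lambda\ln n}\Big\rfloor,\qquad u=\Big\lfloor\frac{kD}{100}\Big\rfloor,\qquad q=D\ln^2n,\qquad f=\Big\lceil\frac{u\ln n}{q}\Big\rceil .$$
Since $\lambda\le D$, (4.1) gives $k\gtrsim n^{1/r}$. It suffices to find $u$ points inducing average degree less than $q$, for at least half of them then have degree at most $2q$ in that subgraph.

Suppose there are no such points. By averaging, every set of $s\ge u$ points induces average degree at least $qs/u$. We use the procedure of [7]. Given a stable set $Y$, start with $X=V'$. While $|X|\ge u$, take a vertex $v$ of maximum degree in $H[X]$, breaking ties by a fixed order. If $v\notin Y$, delete $v$ from $X$. If $v\in Y$, record $v$ and delete it together with its neighbors.

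Each recording multiplies $|X|$ by at most $1-q/u$, so at most $f$ vertices are recorded. The recorded set determines the final $X$, and their union contains $Y$. Thus every stable set lies in one of at most $(n+1)^f\le e^k$ fixed sets, each of size at most $u+f\le2u$.

Form $W\subseteq V'$ by taking points independently with probability $1/D$. It has $k$ or more points in a given one of these sets with probability at most $(e/50)^k\le e^{-2k}$. Hence, with probability $1-o(1)$, it contains no stable set of size $k$. Also with probability $1-o(1)$, we have $|W|\ge|V'|/(2D)$ and every line has at most $\ln n$ points in $W$. But then (P2) provides a stable subset of $W$ of size at least $k$. This contradiction establishes the existence of $U_0$.

*Step 2. Nearly equal degrees.* For nonempty $U\subseteq U_0$, let $\Delta(U)$ be one more than the maximum degree of $H[U]$. Put $\rho=\sqrt{\ln n}$, choose $U$ to minimize $\Delta(U)/|U|^\rho$, and write $\Delta=\Delta(U)$. Comparison with $U_0$ gives $|U|\ge e^{-\rho}|U_0|$.

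From now on we work in $H[U]$, and $\Gamma$ refers to this graph. Since $|\Gamma(x)|\le\Delta\lesssim D$, (4.2) applies to all subsets of each $\Gamma(x)$. At least half the points $x$ have $|\Gamma(x)|\ge2^{-\rho}\Delta$, since otherwise the remaining points would be a better choice than $U$.

By (P1), partition each line, restricted to $U$, into at most $\mu$ cliques. Call these cliques *pieces*. Since $|U|\gtrsim ND/\lambda\ge N\mu n^\delta$,
$$\text{the number of pieces is at most } rN\mu\lesssim n^{-\delta}|U|. \tag{4.3}$$
Some piece therefore has $\gtrsim n^\delta$ points, so $\Delta\gtrsim n^\delta$. It follows that there are $\gtrsim|U|\Delta$ ordered pairs of adjacent points.

*Step 3. Two kinds of move.* By (4.2), at most $2n^{-\delta/5}|U|\Delta$ adjacent pairs $(x,x')$ have $x\in\Gamma(x')^*$ or $x'\in\Gamma(x)^*$. In every other adjacent pair, each point lies on at least $r-(t-1)=t$ lines that are light for the set $\Gamma$ of the other point.

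By the pigeonhole principle there are a set $I$ of $t$ directions, a direction $i_0$, and a set $E$ of $\gtrsim|U|\Delta$ ordered adjacent pairs such that, for all $(x,x')\in E$:

* the lines through $x$ with directions in $I$ are light for $\Gamma(x')$;
* the line through $x'$ with direction $i_0$ is light for $\Gamma(x)$.

Define a $U\times U$ matrix $T$ by $T(x,x')=1/\Delta$ on $E$, and $0$ elsewhere. Let $2\tau$ be its average row sum, so that $\tau\gtrsim1$. Since no row sum exceeds 1, at least $\tau|U|$ points have row sum at least $\tau$.

From this set of points, repeatedly remove all points of any piece that meets the current set in fewer than $\sigma$ points. By (4.3), only $\lesssim n^{-\delta/2}|U|$ points are removed. What remains is a set $U_1$ with $|U_1|\gtrsim|U|$ that meets every piece in no points or in at least $\sigma$ points.

For $i\in I$, put $\Pi_i(x,y)=1/|Q\cap U_1|$ if $x,y\in U_1$ lie in the same piece $Q$ of direction $i$, and put $\Pi_i(x,y)=0$ otherwise. Each $\Pi_i$ is symmetric. All row and column sums of $T$ and of the $\Pi_i$ are at most 1. The two lightness conditions give, respectively,
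$$(\Pi_iT)(y,x')\le\frac{h}{\sigma\Delta}\qquad\text{for all }y,x'\text{ and all }i\in I, \tag{4.4}$$
$$\sum_{x'\in Q}T(x,x')\le\frac h\Delta\qquad\text{for all }x\text{ and all pieces }Q\text{ of direction }i_0. \tag{4.5}$$
Indeed, each of the two sums has at most $h$ nonzero terms.

*Step 4. Induced paths on three points.* Start at $x\in U_1$. At each move choose $i\in I$ uniformly and then move according to $\Pi_i$. Put $X_0=\Gamma(x)$ and $X_{j+1}=X_j^*$. By (4.2), $X_L$ is empty for $L=\lfloor5/\delta\rfloor+1$.

A point of $X_j\setminus X_{j+1}$ lies on at most $t-1$ lines heavy for $X_j$, so one of its lines with direction in $I$ is light. When the walk is at such a point, its next move leaves $X_j$ with probability at least $(1-h/\sigma)/t\ge1/(2t)$. Hence the walk leaves $\Gamma(x)$ within $L$ moves with probability at least $(2t)^{-L}$.

Let $z$ be the first point outside $\Gamma(x)$, and let $y$ be its predecessor. Pieces are cliques, so $x,y,z$ is an induced path and at least two moves were made. Sum over $x\in U_1$. The sequence $i_1,\dots,i_j$ of directions used up to the exit has boundedly many possible values. For one of them, the matrices $M=\Pi_{i_1}\cdots\Pi_{i_{j-1}}$ and $M'=\Pi_{i_j}$ satisfy
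$$\sum_{x,y,z\text{ an induced path}}M(x,y)M'(y,z)\gtrsim|U|. \tag{4.6}$$

*Step 5. Forks.* Give every sextuple in $U^6$ the weight
$$\varphi=M(x,y)\,M'(y,z)\,T(x,x')\,T(y,y')\,T(z,z').$$
The factors correspond to the edges of the tree in Fig. 1. Summing over the value at a leaf contributes a factor at most 1 and removes that leaf. This has two consequences.

* The sextuples with a prescribed value in one position have total weight at most 1.
* Those with prescribed values in two positions have total weight at most the corresponding entry of the product of matrices along the path between the positions, with transposes where appropriate.

Points of $U_1$ have $T$-row sum at least $\tau$. So by (4.6), the sextuples in which $x,y,z$ is an induced path have weight $\gtrsim|U|$.

Apart from $\{x,z\}$, nine pairs of positions are nonadjacent in Fig. 1. Each such pair includes a primed position, and its matrix product contains some $\Pi_iT$, or its transpose, as consecutive factors. The other factors have row and column sums at most 1, so the bound (4.4) holds for every entry of the product. At most $|U|\Delta$ ordered pairs of points are equal or adjacent. The sextuples in which one of the nine pairs is equal or adjacent therefore have weight at most
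$$9|U|\Delta\cdot\frac h{\sigma\Delta}=9n^{-\delta/4}|U|.$$
Hence the forks have total weight $\kappa|U|$, where $\kappa\gtrsim1$.

*Step 6. Application of Theorem 3.1.* For a piece $Q$ of direction $i_0$, put $s(Q)=\max(|Q|,\sigma)$. By (4.3), $\sum_Qs(Q)\le2|U|$.

Begin with all forks of positive weight, and let $d(Q)$ be the weight of the current forks having an end in $Q$. While some $Q$ has $0<d(Q)<\kappa s(Q)/4$, discard all forks with an end in $Q$. At most half the weight is discarded. Let $\mathcal Q$ consist of the pieces of direction $i_0$ that still have $d(Q)>0$. Each has $d(Q)\gtrsim s(Q)$.

Fix $Q\in\mathcal Q$ and a point $v$. A step from $Q$ has first vertex $v$ with probability at most
$$3/d(Q)\lesssim1/s(Q). \tag{4.7}$$
Next consider the sextuples with a given primed position in $Q$ and with $v$ in another given position. Summing first over the primed position, by (4.5), shows that their weight is at most $h/\Delta$. There are 15 choices of the two positions. Thus $v$ occurs in the step, other than as its first vertex, with probability at most
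$$\frac{15h}{\Delta\,d(Q)}\lesssim\theta,\qquad\text{where }\theta=\frac{n^{-\delta/4}}{\Delta}. \tag{4.8}$$

Conditioning on where the second step starts, we see that (4.8) also holds for that step. It remains to treat the first vertex of the second step. Suppose $v\in R\in\mathcal Q$. By (4.8), the first step arrives at $R$ with probability $\lesssim|R|\theta$. By (4.7), the second step therefore begins with $v$ with probability $\lesssim|R|\theta/s(R)\le\theta$.

So each point occurs in the two-step list, after its first entry, with probability $\lesssim\theta$. Two steps consequently touch any given vertex with probability
$$\lesssim1/\sigma+\Delta\theta\le2n^{-\delta/4}.$$
For large $n$ this probability is less than $(\ln n)^{-4}$, and Theorem 3.1 gives an odd hole. ∎

*Proof of Theorem 4.1.* Condition (1.1) holds by the definition of $B$. Let $w\ne0$ be a nonnegative integer vector. We obtain (1.3) from two standard greedy arguments.

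To construct $y$, scan the points in order of decreasing weight. Select a point whenever it shares no line with a point already selected. The selected points form a row $b$ of $B$. For each selected $v$, give multiplicity $w_v$ to the $r$ lines through $v$. Every point lies on a line through a selected point of at least its own weight. Hence $yA\ge w$ and $1\cdot y=r\,b\cdot w$.

To construct $z$, put $\omega=\max_aa\cdot w$ and replace each point $v$ by $w_v$ copies. Each copy shares a line with at most $r(\omega-1)$ other copies. Greedy coloring therefore divides the copies into at most $r\omega$ classes, each of which is a row of $B$. Thus $A,B$ is a strong $r$-pair.

The identity matrix and a single row of 1's form an exact pair, whose polyhedron is the unit cube. Lemma 4.2(a) then gives $\operatorname{dist}(A)\le2D$. Lemmas 2.1 and 4.3, with $V'=V$, give $\operatorname{dist}(A)>Dn^{-\delta}$ for each fixed $\delta$ and all large $n$. The theorem follows from (4.1). ∎

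The lower bound persists if coordinates may be rescaled. Suppose (1.4) holds, with $\lambda\mu\le n$, after coordinate $v$ of $\mathcal B(A')$ has been multiplied by $s_v>0$ for each $v$. The unit vectors show that $1/\lambda\le s_v\le\mu$. Hence all the $s_v$ lie in one interval $[s,2s)$ on some set $V'$ of at least $n/(1+\log_2n)$ points. On $V'$, the proof of Lemma 2.1 gives (P1)–(P3) with $\lambda,\mu$ replaced by $2s\lambda,\mu/s$. Lemma 4.3 then gives $2\lambda\mu>Dn^{-\delta}$.

## 5. EXAMPLES WITH $c$ NEAR 1

We conclude by showing that no value $c>1$ forces bounded distance. The pairs of this section are not claimed to be strong.

**THEOREM 5.1.** *Fix $0<\varepsilon\le1$. For all sufficiently large $n$ there is a $(1+\varepsilon)$-pair $A,B$ with $n$ columns and*
$$\operatorname{dist}(A)\ge\frac{\varepsilon\log_2n}{24(\log_2\log_2n)^2}.$$

The examples are lexicographic powers of a Kneser graph. Our verification of (1.2) repeats known facts about the imperfection ratio of triangle-free graphs and of lexicographic products [5].

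*Proof.* Let $p$ be the largest positive integer with $6p^22^p\le\varepsilon\log_2n$. Put $d=2^p$ and $k=\lceil2pd/\varepsilon\rceil$. Let $G$ be the graph whose vertices are the $k$-subsets of a $(2k+d)$-set, two being adjacent when they are disjoint. By Lovász's theorem [10], its chromatic number is $d+2$. Put $\gamma=1+d/(2k)\le1+\varepsilon/(4p)$.

Define $A_j,B_j$ on the column set $V_j=V(G)^j$ as follows. Start with $A_0=B_0=(1)$. Regard $V_j$ as consisting of one copy of $V_{j-1}$ for each vertex of $G$.

* A row of $A_j$ is obtained by choosing an edge of $G$, and a row of $A_{j-1}$ in the copy at each of its ends.
* A row of $B_j$ is obtained by choosing a stable set of $G$, and a row of $B_{j-1}$ in the copy at each of its vertices.

By induction (1.1) holds, and each row of $A_j$ has $2^j$ elements.

We claim that $A_j,B_j$ is a $\gamma^j$-pair. For $j=1$, let $\ell\in\mathcal B(A_1)$. Choose $\theta$ uniformly from $(0,1/2)$ and, independently, an element $i$ uniformly from the $(2k+d)$-set. The set
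$$\{v:\ell_v>1-\theta\}\ \cup\ \{v:\theta\le\ell_v\le1-\theta,\ i\in v\}$$
is stable in $G$, and contains each $v$ with probability at least $\ell_v/\gamma$. This proves (1.2) with $c=\gamma$.

For general $j$, let $\bar\ell_v$ be the largest $\ell$-weight of a row of $A_{j-1}$ in the copy at $v$. Define $\bar w_v$ likewise from $w$ and $B_{j-1}$. By induction $\ell\cdot w\le\gamma^{j-1}\bar\ell\cdot\bar w$, and the case $j=1$ completes the claim. Note that $\gamma^p\le e^{\varepsilon/4}\le1+\varepsilon$.

Given any coloring of $V_j$, let the *load* of a color be the largest number of elements of that color in a row of $A_j$. We prove by induction that
$$\text{some row of }A_j\text{ is monochromatic, or the loads sum to at least }d\,2^{j-1}. \tag{5.1}$$
This is clear for $j=0$. For $j\ge1$, call a vertex of $G$ *plain* if its copy contains a monochromatic row of $A_{j-1}$, and label it with the color of one such row. There are three cases.

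* If two adjacent vertices are both not plain, each color's load in $V_j$ is at least the sum of its loads in their two copies. Then (5.1) follows by induction.
* If two adjacent plain vertices have the same label, there is a monochromatic row of $A_j$.
* Otherwise the labels, with one extra label for the vertices that are not plain, properly color $G$. Then at least $d+1$ colors have load at least $2^{j-1}$.

This proves (5.1).

We have $\log_2|V_p|\le p(2k+d)\le6p^2d/\varepsilon\le\log_2n$. Add columns to reach $n$, giving each new column a unit row in $A_p$ and a 1 in every row of $B_p$. This preserves (1.1) and (1.2). Call the resulting matrices $A,B$.

Suppose (1.4) holds. By (P2), $V_p$ can be colored with at most $\lambda d$ stable sets of $H$. By (P1), each color has load at most $\mu$. So (5.1) gives either $\mu\ge d$ or $\lambda d\mu\ge d^2/2$. In both cases $\lambda\mu\ge2^{p-1}$. The stated bound follows from the maximality of $p$ and the inequality $p+1\le\log_2\log_2n$. ∎

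Two questions remain open. We do not know whether a single constant $c$ allows distance $n^{1/2-o(1)}$, or whether the distance can be a positive power of $n$ for every $c>1$.
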